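# Sample Complexity of Machine Learning under Long-Range Dependence: Latent Dimension and an All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many long-range dependent observations are needed for realizable learning of classes of VC dimension $v$. The data are an arbitrary measurable function of independent noise and of a $d$-dimensional stationary Gaussian sequence with memory parameter $\alpha\in(0,1)$. Put $k=\min(v,d)$ and $n_\star=vk^{1/\alpha-1}$. There is an all-or-nothing threshold at sample size $n_\star$. Below it, there is a class on which no algorithm can guarantee expected error less than $0.49$. Above it, every consistent hypothesis from every class attains the independent-sample rate $v/n$. In the agnostic case, the worst-case excess risk of empirical risk minimization is $\sqrt{v/n}+\sqrt{k/n^\alpha}+n_\star/n$, again up to logarithms, and no deterministic sample weights improve it. The threshold and the third term have the same cause: one threshold unit with $k$ parameters can isolate about $k^{1/\alpha}$ consecutive observations.

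## 1. Introduction

For independent data, a class of VC dimension $v$ is learned at rate $v/n$ when it contains a perfect classifier, and at rate $\sqrt{v/n}$ in general. Blocking arguments extend such guarantees to $\beta$-mixing sequences (Yu, 1994). Long-memory Gaussian sequences are not even strongly mixing (Helson and Sarason, 1967), so these arguments do not apply to them.

Moldavskaya (2026b), building on the weighted law of the iterated logarithm in Moldavskaya (2026a), studied weighted empirical risk minimization (ERM) for data generated by a scalar Gaussian sequence whose correlations decay like $h^{-\alpha}$. For a fixed smooth parametric model, she showed that regularly varying weights do not change the learning exponent. She also showed that the leading error is one-dimensional, whatever the number of parameters. Finite-sample guarantees, vector-valued drivers, nonsmooth losses and overparameterized models were left open.

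The one-dimensional geometry raises a basic question. The variance of a sample mean suggests that $n$ observations are worth $n^\alpha$ independent ones, so that learning needs $n\ge v^{1/\alpha}$. But if memory acts in only a few directions, its cost might be unrelated to $v$. We ask how memory, model complexity and the dimension $d$ of the Gaussian driver actually combine. The answer is governed by

$$
k:=\min(v,d),\qquad n_\star:=v\,k^{1/\alpha-1}.
$$

Limit theorems for long-memory empirical processes concern a fixed index class and a fixed driver; see Dehling and Taqqu (1989), Wu (2003) and Buchsteiner (2018). Adams and Nobel (2010) proved uniform convergence of VC classes under every ergodic process, without a rate. Independent-sample rates hold under weak dependence of Dobrushin type (Dagan et al., 2019; arXiv:2612.24970). The closest finite-sample work is that of Deb and Mukherjee (2024), who found a trade-off between complexity and nonsummable dependence. They assume mixing and use bracketing entropy. None of these results gives the sample complexity in the present model.

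Our results are the following, with logarithmic factors suppressed.

1. For $n\ll n_\star$ there is a class on which every algorithm, proper or not, has expected error at least $0.49$ for some realizable data. For $n\gg n_\star$ every hypothesis that fits the sample has error of order $v/n$ (Theorem 5.1). The realizable sample complexity at accuracy $\varepsilon$ is therefore
$$
v/\varepsilon+n_\star .
$$

2. The worst-case excess risk of ERM is
$$
\sqrt{\frac vn}+\sqrt{\frac k{n^\alpha}}+\frac{n_\star}{n}.
$$
Uniform weights attain this rate, and no deterministic weights do better, even if they depend on $n$ (Theorem 6.1).

3. No algorithm avoids the first two terms. If $d$ is bounded or $d\ge v$, they give the minimax rate up to constants.

For general $d$, we do not determine whether an algorithm other than ERM can remove the third term above the threshold. Section 8 states this gap precisely.

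The upper bounds split the driver into three frequency bands. Separating a conditionally independent part from a smooth part parallels the martingale decomposition of Wu (2003). Revealing a Gaussian field scale by scale is standard in renormalization (Bauerschmidt, Bodineau and Dagallier, 2024). The lower bounds use threshold units with a large bias, which also appear in the memorization constructions of Vershynin (2020).

Section 2 gives the model. Section 3 proves the uniform bounds and Section 4 the memorization property. Sections 5 and 6 contain the learning theorems, Section 7 gives examples, and Section 8 discusses scope.

## 2. Distribution-free learning from long-memory data

### 2.1. Learning model

Let $\{X_t\}_{t\in\mathbb Z}$ be a centered stationary Gaussian sequence in $\mathbb R^d$. Let $\{\eta_t\}$ be an i.i.d. sequence with any law, independent of $X$. The observations are

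$$
Z_t=(U_t,Y_t)=\Phi(X_t,\eta_t),\qquad Y_t\in\{-1,1\},
$$

where $\Phi$ is any measurable map.

**(L1) Complexity.** The hypothesis class $\mathcal H$ is a countable class of measurable classifiers of VC dimension at most $v$, where $v\ge1$.

A *problem* consists of $\Phi$, the noise law, and a class satisfying (L1). For deterministic weights $a_t\ge0$ with $\sum_{t\le n}a_t=1$, put

$$
R(h):=\mathbb P\{h(U_0)\ne Y_0\},\qquad
\widehat R_n^a(h):=\sum_{t=1}^na_t\mathbf 1\{h(U_t)\ne Y_t\}.
$$

We write $\widehat R_n$ when $a_t=1/n$. The excess risk is $\mathscr R(h):=R(h)-\inf_{\mathcal H}R$. A problem is *realizable* if $R(h)=0$ for some $h\in\mathcal H$.

An *algorithm* maps $(Z_1,\dots,Z_n)$ to a classifier. It may be randomized, and its output need not lie in $\mathcal H$. It may know $\mathcal H$ and the law of $X$, but it does not know $\Phi$.

### 2.2. Probabilistic assumptions

Integrals in $\omega$ are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. Suppose that $\mathbb EX_{t+h}X_t^\top=\int e^{ih\omega}F(\omega)$ for a Hermitian matrix density $F$. Fix $\alpha\in(0,1)$ and $K\ge1$.

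**(P1) Memory of order at most $\alpha$.** $K^{-1}I\preceq F(\omega)\preceq K|\omega|^{\alpha-1}I$.

**(P2) Memory in every direction.** $F(\omega)\succeq K^{-1}|\omega|^{\alpha-1}I$.

We assume (P1) throughout and use (P2) only for lower bounds. Both hold, with $K$ independent of $d$, for $d$ independent fractional Gaussian noises of Hurst index $1-\alpha/2$. Dependence between coordinates is allowed.

The covariance of $X_0$ lies between $K^{-1}I$ and $(K/\alpha)I$. After a linear change of variables, which replaces $K$ by $K^2/\alpha$, we assume that $X_0\sim N(0,I)$.

Constants $c,C$ depend only on $(\alpha,K)$. We write

$$
L:=\log(en),\qquad \gamma:=\frac{\alpha}{1-\alpha},\qquad \varrho:=\frac d{n^\alpha},\qquad m:=\lceil1/\alpha\rceil-1 .
$$

Thus $n_\star=vk^{1/\gamma}$, and $m$ is the largest chaos order with $\alpha m<1$. It satisfies

$$
\gamma m\ge1,\qquad \gamma(m-1)<1. \tag{2.1}
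$$

**Remark 2.1 (Lag windows).** The upper bounds extend to $Z_t=\Phi(X_t,\dots,X_{t-r},\eta_t)$, with constants that also depend on $r$. Put $s=r+1$ and restrict $t$ to a residue class modulo $s$. The windows then form a stationary sequence in $\mathbb R^{sd}$. Its spectral density is unitarily equivalent to $\bigoplus_{j<s}F((\omega+2\pi j)/s)$, so (P1) holds with constant $sK$. The results apply to each residue class.

### 2.3. Wiener chaos

We use the following standard facts (Janson, 1997). For $V\sim N(0,S)$, the Wick power is ${:}y^{\otimes q}{:}=\mathbb E(y+iV)^{\otimes q}$. It is always taken relative to the covariance of its argument. Every $\phi\in L^2(N(0,I))$ has an expansion

$$
\phi(X_0)=\sum_{q\ge0}\langle A_q,{:}X_0^{\otimes q}{:}\rangle,\qquad \|\phi\|_2^2=\sum_qq!\,|A_q|^2,
$$

with symmetric tensors $A_q$ and Hilbert–Schmidt norm $|\cdot|$. If $X_0=W_0+V_0$ with independent centered Gaussian summands, conditioning on $V_0$ replaces ${:}X_0^{\otimes q}{:}$ by ${:}V_0^{\otimes q}{:}$. Different orders are orthogonal, and for jointly Gaussian $V,V'$,

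$$
\mathbb E\langle A,{:}V^{\otimes q}{:}\rangle\langle A,{:}V'^{\otimes q}{:}\rangle=q!\,\langle A,(\mathbb EVV'^\top)^{\otimes q}A\rangle. \tag{2.2}
$$

Nelson's hypercontractive inequality states that

$$
\sum_qs^qq!\,|A_q|^2\le\|\phi\|_{1+s}^2,\qquad 0\le s\le1. \tag{2.3}
$$

It implies $\|p\|_4\le3^{q/2}\|p\|_2$ for Gaussian polynomials of degree at most $q$. By Minkowski's inequality, this also holds for vector-valued polynomials with the Euclidean norm.

## 3. Frequency reduction for the empirical risk

In this section $\mathcal F$ is a countable class of $\{0,1\}$-valued functions of $(x,\eta)$ of VC dimension at most $v$. The losses of any problem form such a class. Put

$$
P_nf:=\frac1n\sum_{t=1}^nf(X_t,\eta_t),\qquad Pf:=\mathbb Ef(X_0,\eta_0),\qquad P_n^Vf:=\mathbb E[P_nf\mid V].
$$

For $u\ge1$, realize $X=W^u+V^u$ as a sum of independent stationary Gaussian sequences with spectral densities $F\wedge u$ and $(F-u)_+$. These operations act on eigenvalues. With $e_u(\omega):=(K|\omega|^{\alpha-1}-u)_+$, we have

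$$
(F-u)_+\preceq e_uI,\qquad \int e_u\le\tau(u):=\alpha^{-1}K^{1+\gamma}u^{-\gamma}. \tag{3.1}
$$

In particular, $\operatorname{Cov}(V_0^u)\preceq\tau(u)I$.

### 3.1. High frequencies

We need both additive and multiplicative comparisons. For families $S=(S_f)$ and $S'=(S'_f)$ of nonnegative random variables and $\Lambda\ge1$, define

$$
\delta_\Lambda(S,S'):=\mathbb E\sup_f\max\{S_f-\Lambda S'_f,\ S'_f-\Lambda S_f,\ 0\}.
$$

This quantity is subadditive in the pair $(S,S')$. It does not increase when one conditional expectation is applied to both arguments. Also,

$$
\delta_{\Lambda\Lambda'}(S,S'')\le\Lambda'\delta_\Lambda(S,S')+\Lambda\,\delta_{\Lambda'}(S',S''). \tag{3.2}
$$

Let $S_f=\sum_{t\le N}f(\zeta_t)$, where the $\zeta_t$ are independent but need not have the same law. Then, with a universal constant,

$$
\delta_1(S,\mathbb ES)\le C\sqrt{vN},\qquad \delta_2(S,\mathbb ES)\le Cv\log(eN). \tag{3.3}
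$$

The first bound is the classical consequence of symmetrization and chaining (Dudley, 1978).

The second follows by offset symmetrization, as in Liang, Rakhlin and Sridharan (2015). Replace $\mathbb ES$ by an independent copy $S'$, and exchange $\zeta_t$ and $\zeta'_t$ according to random signs $\epsilon_t$. The summands of $S_f-2S'_f$ become

$$
s_t=\tfrac32\epsilon_t\bigl(f(\zeta_t)-f(\zeta'_t)\bigr)-\tfrac12\bigl(f(\zeta_t)+f(\zeta'_t)\bigr).
$$

They satisfy $\mathbb E_\epsilon e^{4s_t/9}\le1$. By Sauer's lemma there are at most $(2N+1)^v$ traces, so the expected positive part of the supremum is at most $\frac94\log(1+(2N+1)^v)$. The same holds for $S'_f-2S_f$.

**Lemma 3.1 (Well-conditioned Gaussian samples).** *Let $W=(W_1,\dots,W_N)$ be jointly Gaussian vectors in $\mathbb R^d$, independent of the noise. Their means are arbitrary, and their joint covariance satisfies $\beta^{-1}I\preceq\Sigma\preceq\beta I$. Put $S_f=\sum_tf(W_t,\eta_t)$. Then*

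$$
\delta_1(S,\mathbb ES)\le C\beta^2\sqrt{vN},\qquad \delta_\Lambda(S,\mathbb ES)\le C_\beta\,v\log(eN),
$$

*where $C$ is universal and $\Lambda,C_\beta$ depend only on $\beta$.*

*Proof.* Let $J=\lceil\beta^2\rceil$ and $\Sigma'=(\Sigma-\beta^{-1}I)/J$, so that $0\preceq\Sigma'\preceq\beta^{-1}I$. Write

$$
W=\mathbb EW+\Delta^1+\dots+\Delta^J+\xi,
$$

with independent $\Delta^j\sim N(0,\Sigma')$ and $\xi\sim N(0,\beta^{-1}I)$. Let $\mathcal G_j=\sigma(\Delta^1,\dots,\Delta^j)$, let $S^j=\mathbb E[S\mid\mathcal G_j]$ for $0\le j\le J$, and let $S^{J+1}=S$. By (3.2), it suffices to show that each pair $(S^{j+1},S^j)$ satisfies the bounds in (3.3).

For $j=J$ this holds because the $W_t$ are independent given $\mathcal G_J$.

For $j<J$, let $\Sigma_j$ be the block-diagonal part of $\operatorname{Cov}(W\mid\mathcal G_j)$. Then $\Sigma_j\succeq\beta^{-1}I\succeq\Sigma'$. Take an independent $\xi'\sim N(0,\Sigma_j-\Sigma')$ and set

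$$
W'=\mathbb EW+\Delta^1+\dots+\Delta^{j+1}+\xi',\qquad S'_f=\sum_tf(W'_t,\eta_t).
$$

Given $\mathcal G_j$, the vector $W'$ has covariance $\Sigma_j$, so its blocks are independent. Given $\mathcal G_{j+1}$, each single block $W'_t$ has the same law as $W_t$. Hence $S^{j+1}=\mathbb E[S'\mid\mathcal G_{j+1}]$ and $S^j=\mathbb E[S'\mid\mathcal G_j]$. Apply (3.3) to $S'$ conditionally on $\mathcal G_j$, and then condition on $\mathcal G_{j+1}$. ∎

**Lemma 3.2 (Removal of high frequencies).** *Let $u\ge1$, and let $X=W+V$ with independent centered stationary Gaussian summands. Suppose that the spectral density of $W$ lies between $(2K)^{-1}I$ and $\min(u,K|\omega|^{\alpha-1})I$. Then, for some $\Lambda=\Lambda(\alpha,K)$,*

$$
\delta_1(P_n,P_n^V)\le C\sqrt{uv/n},\qquad \delta_\Lambda(P_n,P_n^V)\le CuvL/n .
$$

*Proof.* Put $s=\lceil u\rceil$. On a residue class modulo $s$, the spectral density of $W$ is an average of the original density over $s$ equally spaced frequencies. Bound the frequency nearest to the origin on each side using $u$. The average is then at most

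$$
\frac{2u}s+\frac{2K}s\sum_{1\le i\le s/2}\Bigl(\frac{2\pi i}s\Bigr)^{\alpha-1}\le2+\frac K\alpha, \tag{3.4}
$$

and it is at least $(2K)^{-1}$. Conditionally on $V$, Lemma 3.1 applies to each residue class. Sum over the classes, whose sizes $n_i$ satisfy $\sum_i\sqrt{n_i}\le\sqrt{sn}$. ∎

### 3.2. Low frequencies and low chaoses

The next bounds do not involve the hypothesis class.

**Lemma 3.3 (Complexity-free bounds).**

*(a) Let $d\tau(u)\le1/16$ and $V=V^u$. Let $\zeta$ be an independent centered Gaussian vector with covariance at least $I/8$. There is a function $\Xi$ of $V$ with $\mathbb E\Xi^2\le C\varrho$ such that, simultaneously for all $\phi$,*

$$
\Bigl|\frac1n\sum_{t=1}^n\mathbb E[\phi(V_t+\zeta)\mid V]-\mathbb E\phi(V_0+\zeta)\Bigr|\le\Xi\,\|\phi(V_0+\zeta)\|_2 .
$$

*In particular, $\mathbb E\sup_f|P_n^Vf-Pf|\le C\sqrt\varrho$ for any class of $[0,1]$-valued functions.*

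*(b) Let $\varrho\le1$, and let $p$ range over polynomials of degree at most $m$ with $\|p(X_0)\|_2\le1$. Then*

$$
\mathbb E\sup_p\Bigl|\frac1n\sum_{t=1}^np(X_t)-\mathbb Ep(X_0)\Bigr|\le C\sqrt\varrho .
$$

*Proof.* Put $\kappa_n(\omega)=|n^{-1}\sum_{t\le n}e^{it\omega}|^2$, so that $0\le\kappa_n\le1$ and $\int\kappa_n=1/n$. Suppose a stationary Gaussian sequence $V$ has spectral density at most $e(\omega)I$, and let $q!\,|A|^2=1$. By (2.2),

$$
\mathbb E\Bigl(\frac1n\sum_t\langle A,{:}V_t^{\otimes q}{:}\rangle\Bigr)^2\le s_q(e):=\int\!\cdots\!\int\kappa_n(\omega_1+\dots+\omega_q)\prod_{i=1}^qe(\omega_i). \tag{3.5}
$$

(a) The expression inside the absolute value is a linear functional of $\phi$. It is bounded, because the law of $y+\zeta$ has a square-integrable density with respect to the law of $V_0+\zeta$. Let $\Xi$ be its norm.

Change variables so that $V_0+\zeta$ is standard Gaussian. The spectral density of $V$ is then at most $8e_uI$. Evaluate the functional on an orthonormal Hermite basis, which has at most $d^q$ elements of degree $q$. By (3.5),

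$$
\mathbb E\Xi^2\le\sum_{q\ge1}(8d)^qs_q(e_u).
$$

With $u'=n^{1-\alpha}$ we have $e_u\le u'+e_{u'}$. Hence, for every $\omega'$,

$$
\int\kappa_n(\omega+\omega')e_u(\omega)\le u'/n+\tau(u')\le Cn^{-\alpha}.
$$

It follows that $s_q(e_u)\le Cn^{-\alpha}\tau(u)^{q-1}$. Since $8d\tau(u)\le1/2$, the series is at most $C\varrho$. For the last assertion take $\zeta$ distributed as $W_0^u$ and $\phi=\mathbb Ef(\cdot,\eta_0)$.

(b) The same expansion bounds the second moment of the supremum by $\sum_{q=1}^md^qs_q(e_0)$. The Fourier coefficients of $e_0=K|\omega|^{\alpha-1}$ satisfy $|\widehat e_0(h)|\le C(1+|h|)^{-\alpha}$. Since $\alpha q<1$,

$$
s_q(e_0)=n^{-2}\sum_{s,t\le n}\widehat e_0(s-t)^q\le Cn^{-\alpha q}.
$$

The sum is therefore at most $C\varrho$. ∎

**Proposition 3.4 (Two-band bound).** *We have*

$$
\mathbb E\sup_f|P_nf-Pf|\le C\Bigl(\sqrt{\frac{n_\star}n}+\sqrt{\frac k{n^\alpha}}\Bigr).
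$$

*For fixed $\alpha$, the constant is bounded by a polynomial in $K$.*

*Proof.* If $d\le v$, choose $u$ with $d\tau(u)=1/16$, so that $u=Cd^{1/\gamma}$. Add the bounds of Lemmas 3.2 and 3.3(a).

If $d>v$, take $u=n^{1-\alpha}$. A residue class modulo $\lceil u\rceil$ contains at most $2n^\alpha$ indices $t\le n$. On it, the joint covariance of $V^u$ is at most $2n^\alpha\tau(u)I\preceq CI$. That of $W^u$ lies between $K^{-1}I$ and $CI$, by (3.4). Lemma 3.1 applies directly to $X$ on each class, and summation gives $C\sqrt{uv/n}=C\sqrt{v/n^\alpha}$.

Only the $\delta_1$ bounds, Lemma 3.3(a) and the function $\tau$ were used. Their constants are polynomially bounded in $K$. ∎

### 3.3. Intermediate frequencies

We now replace $\sqrt{n_\star/n}$ by $\sqrt{v/n}+n_\star/n$. Once the first $m$ chaoses are removed, the smoothed loss has a small gradient at most sample points. The proof makes this uniform over the class.

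Let $\Delta$ be a centered Gaussian vector with covariance at most $uI$. Let $G_f$, $f\in\mathcal N$, be finitely many smooth functions whose gradients grow at most polynomially, and put $D=\log(2|\mathcal N|)$. Then

$$
\mathbb E\max_f|G_f(\Delta)-\mathbb EG_f(\Delta)|\le\frac\pi2\sqrt{2uD}\;\mathbb E\max_f|\nabla G_f(\Delta)|. \tag{3.6}
$$

This is the Maurey–Pisier argument (Pisier, 1986). Join $\Delta$ to an independent copy $\Delta'$ by the path $\Delta\cos s+\Delta'\sin s$. For each $s$, position and velocity have the law of $(\Delta,\Delta')$. The left side is therefore at most $\frac\pi2\mathbb E\max_f|\langle\nabla G_f(\Delta),\Delta'\rangle|$. Now use the Gaussian maximal inequality given $\Delta$.

**Proposition 3.5 (Three-band bound).** *We have*

$$
\mathbb E\sup_f|P_nf-Pf|\le CL^C\Bigl(\sqrt{\frac vn}+\sqrt{\frac k{n^\alpha}}+\frac{n_\star}n\Bigr).
$$

*Proof.* The case $d>v$ was settled in the proof of Proposition 3.4. We may thus assume $k=d$, and also $\varrho\le1$.

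*Step 1: scales and a finite net.* Choose $u_0$ with $\tau(u_0)=1/4$. Put $u_j=2^ju_0$ and $\tau_j=\tau(u_j)$. Let $J$ be the least index with $(d+L)\tau_J\le1/16$, and put $\lambda=u_J$. Then

$$
J\le CL,\qquad \lambda\le C(dL)^{1/\gamma},\qquad (d+L)\tau_j\le(\lambda/u_j)^\gamma. \tag{3.7}
$$

Construct the sequences $V^j:=V^{u_j}$ jointly, so that $X-V^0$, the increments $V^j-V^{j+1}$, and $V^J$ are independent. The $j$th increment has spectral density $F\wedge u_{j+1}-F\wedge u_j\preceq u_jI$.

An $L^1(P)$-net of $\mathcal F$ of radius $\varepsilon$ can be chosen with at most $e(v+1)(2e/\varepsilon)^v$ elements (Haussler, 1995). Take such a net $\mathcal N\subset\mathcal F$ with $\varepsilon=1/n$, so that $D\le CvL$. Let $\pi f$ be a nearest net point to $f$. The functions $|f-\pi f|$ form a class of VC dimension at most $Cv$. The second bound of Lemma 3.2 and Lemma 3.3(a), both at $u=\lambda$, give

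$$
\mathbb E\sup_fP_n|f-\pi f|\le C\bigl(1/n+\sqrt\varrho+\lambda vL/n\bigr).
$$

Lemma 3.2 also gives $\delta_1(P_n,P_n^{V^0})\le C\sqrt{v/n}$. In view of (3.7), it remains to prove

$$
\mathbb E\max_{f\in\mathcal N}|P_n^{V^0}f-Pf|\le CL\bigl(\sqrt{D/n}+\sqrt\varrho+\lambda D/n\bigr). \tag{3.8}
$$

*Step 2: removal of the low chaoses.* Write $\bar f=\mathbb Ef(\cdot,\eta_0)=p+g$, where $p$ contains the chaoses of order at most $m$. For a function $\phi$, put $\phi_j(y)=\mathbb E\phi(y+X_0-V_0^j)$. Then

$$
P_n^{V^0}f-Pf=(P_n^{V^J}f-Pf)+\frac1n\sum_t\bigl(p_0(V_t^0)-p_J(V_t^J)\bigr)+\sum_{j<J}E_j(f),
$$

where

$$
E_j(f):=\frac1n\sum_t\bigl(g_j(V_t^j)-g_{j+1}(V_t^{j+1})\bigr).
$$

By Lemma 3.3 and Jensen's inequality, the first two terms contribute at most $C\sqrt\varrho$.

Fix $j<J$ and define

$$
Q_f(y_1,\dots,y_n):=\Bigl(1+\sum_t|\nabla g_j(y_t)|^2\Bigr)^{1/2}.
$$

Applying (3.6) conditionally on $V^{j+1}$ gives

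$$
\mathbb E\max_f|E_j(f)|\le\frac{C\sqrt{u_jD}}n\,\mathbb E\max_fQ_f(V^j). \tag{3.9}
$$

*Step 3: fluctuations of $Q_f$.* Differentiation gives $|\nabla Q_f(y)|\le\max_t\|\nabla^2g_j(y_t)\|_{\rm op}$. The function $\bar f_j$ is the convolution of a $[0,1]$-valued function with $N(0,I/2)$, so $\|\nabla^2\bar f_j\|_{\rm op}\le4$.

For the polynomial part, $p_j(y)=\sum_{q\le m}\mathbb E\langle A_q,(y+iV_0^j)^{\otimes q}\rangle$ with $|A_q|\le1$. Hence

$$
\|\nabla^2g_j(y)\|_{\rm op}\le C\bigl(1+|y|^2+d\tau_j\bigr)^{(m-2)_+/2}.
$$

By Gaussian concentration, $\max_{t\le n}|V_t^j|$ has $L^q$-norm at most $C_q\sqrt{(d+L)\tau_j}$. Using (2.1) and (3.7), we obtain

$$
\mathbb E\max_f|\nabla Q_f(V^j)|\le C\sqrt{\lambda/u_j}.
$$

The covariance of $V^j-V^J$ is at most $\lambda I$. A second application of (3.6), now conditionally on $V^J$, yields

$$
\mathbb E\max_fQ_f(V^j)\le\mathbb E\max_f\mathbb E[Q_f(V^j)\mid V^J]+C\lambda\sqrt{D/u_j}. \tag{3.10}
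$$

*Step 4: the conditional mean of $Q_f$.* Since $g$ contains only chaoses of order above $m$, (2.2) gives

$$
\mathbb E|\nabla g_j(V_0^j)|^2\le\sum_{q>m}q\,\tau_j^{q-1}q!\,|A_q|^2\le C\tau_j^m. \tag{3.11}
$$

To apply Lemma 3.3(a), we express $|\nabla g_j|^2$ as a Gaussian smoothing. Let $\xi\sim N(0,I/2)$ and $\psi(y)=\nabla\,\mathbb Eg(y+\xi)$. The part of $\psi$ coming from $\bar f$ has norm at most $\sqrt2$ everywhere. The part coming from $p$ is a polynomial of degree below $m$, with second moment at $\xi$ at most $\sum_qq2^{1-q}q!\,|A_q|^2\le1$. Therefore $\mathbb E|\psi(\xi)|^4\le C$.

Let $\xi_+,\xi_-$ be independent centered Gaussian vectors, independent of $V^j$ and $V^J$, each with covariance $\frac12(I/2-\operatorname{Cov}V_0^j)\succeq I/8$. The vectors $\xi_++\xi_-$ and $\xi_+-\xi_-$ are independent, and each has covariance $I/2-\operatorname{Cov}V_0^j$. It follows that

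$$
|\nabla g_j(y)|^2=\mathbb E\phi(y+\xi_+),\qquad \phi(z):=\mathbb E\langle\psi(z+\xi_-),\psi(z-\xi_-)\rangle .
$$

By the Jensen and Cauchy–Schwarz inequalities, $\mathbb E\phi(V_0^j+\xi_+)^2\le\mathbb E|\psi(\xi)|^4\le C$.

Apply Lemma 3.3(a) with $V=V^J$ and $\zeta$ distributed as $V_0^j-V_0^J+\xi_+$. Together with (3.11), it gives

$$
\mathbb E[Q_f(V^j)^2\mid V^J]\le1+Cn(\tau_j^m+\Xi)\qquad\text{for all }f. \tag{3.12}
$$

*Step 5: summation.* Combining (3.9), (3.10) and (3.12),

$$
\mathbb E\max_f|E_j(f)|\le C\Bigl(\sqrt{\frac{u_j\tau_j^mD}n}+\sqrt{\frac{\lambda D}n}\,\varrho^{1/4}+\frac{\lambda D}n\Bigr).
$$

By (2.1), $u_j\tau_j^m\le C$. The middle term is at most $\lambda D/n+\sqrt\varrho$. Summing over $j<J$ proves (3.8). ∎

## 4. Memorization of time blocks

Throughout this section we also assume (P2).

### 4.1. Independent block factors

For an integer $\ell\ge1$, let $b(t)=\lceil t/\ell\rceil$ be the block containing $t$.

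**Lemma 4.1 (Block decomposition).** *There is $c_0=c_0(\alpha,K)>0$ such that, for every $\ell$, the sample can be realized as*

$$
X_t=\sigma G_{b(t)}+X'_t,\qquad \sigma^2=c_0\ell^{-\alpha},\qquad 1\le t\le n.
$$

*Here the $G_b$ are independent $N(0,I)$ vectors, and $X'$ is a centered Gaussian family independent of them.*

*Proof.* We must show that the covariance of $(X_t)$ dominates that of $(\sigma G_{b(t)})$. By (P2), applied coordinatewise, it suffices to prove for finitely supported real sequences $z$ that

$$
\sum_bB_b^2\le C\ell^\alpha\int|\widehat z|^2|\omega|^{\alpha-1},\qquad B_b:=\sum_{t:\,b(t)=b}z_t. \tag{4.1}
$$

Put $\phi_t=B_{b(t)}$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$
\Bigl(\sum_bB_b^2\Bigr)^2=\Bigl(\sum_tz_t\phi_t\Bigr)^2\le\int|\widehat z|^2|\omega|^{\alpha-1}\int|\widehat\phi|^2|\omega|^{1-\alpha}.
$$

Moreover, $|\widehat\phi(\omega)|\le\min(\ell,\pi/|\omega|)\,|\widehat B(\ell\omega)|$. On the set $2\pi(i-1)/\ell\le|\omega|\le2\pi i/\ell$, the first factor is at most $\ell/i$. The integral of $|\widehat B(\ell\omega)|^2$ over this set is at most $(2/\ell)\sum_bB_b^2$. Hence

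$$
\int|\widehat\phi|^2|\omega|^{1-\alpha}\le C\ell^\alpha\sum_{i\ge1}i^{-1-\alpha}\sum_bB_b^2,
$$

which proves (4.1). ∎

### 4.2. One threshold unit per block

Suppose that $k\ge C_1L$. Put

$$
k_1=\lfloor k/8\rfloor,\qquad \ell=\lfloor c_1(k/L)^{1/\alpha}\rfloor,\qquad T=5\sqrt L,\qquad \mathcal W=\{\pm k_1^{-1/2}\}^{k_1}.
$$

We regard the elements of $\mathcal W$ as unit vectors in $\mathbb R^d$. Adjoin an independent test point $X_*\sim N(0,I)$, and treat it as a block of its own.

**Lemma 4.2 (Memorization).** *The constants $c_1,C_1$ can be chosen so that $\ell\ge1$ and the following holds with probability at least $0.999$. There are vectors $w_b\in\mathcal W$, one for each block, such that for all $t\in\{1,\dots,n,*\}$,*

$$
\langle w_{b(t)},X_t\rangle>T,\qquad |\langle w_b,X_t\rangle|\le T\quad\text{for }b\ne b(t).
$$

*Proof.* Use Lemma 4.1, decompose $X_*$ in the same way, and restrict all vectors to the first $k_1$ coordinates. Take $w_b=\operatorname{sign}(G_b)/\sqrt{k_1}$. Choose $c_1$ so small that $\sigma\sqrt{k_1}>4T$.

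The norm $|G_b|_1$ has mean $\sqrt{2/\pi}\,k_1$ and is $\sqrt{k_1}$-Lipschitz. Hence $|G_b|_1\ge k_1/2$ except with probability at most $e^{-k_1/25}$. On that event, $\langle w_b,\sigma G_b\rangle>2T$.

Given $G$, the variable $\langle w_{b(t)},X'_t\rangle$ is centered Gaussian with variance at most one. For $b\ne b(t)$, the vector $w_b$ is independent of $X_t$, so $\langle w_b,X_t\rangle\sim N(0,1)$. The total failure probability is therefore at most

$$
(n+1)e^{-k_1/25}+2(n+1)^2e^{-T^2/2}.
$$

This is below $10^{-3}$ when $C_1$ is large. ∎

Each halfspace $\{\langle w_b,x\rangle>T\}$ has Gaussian measure at most $(en)^{-12}$ and is specified by $k_1$ bits. It nevertheless contains $\ell$ consecutive observations. So $v$ bits can isolate about $v\ell/k\asymp n_\star L^{-1/\alpha}$ observations.

## 5. The all-or-nothing threshold for realizable learning

**Theorem 5.1 (All-or-nothing threshold).** *There are constants $c,C$, depending only on $(\alpha,K)$, such that the following holds for all $n,v,d\ge1$.*

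*(a) Assume (P1) and $n\ge Cn_\star L^C$. For every problem, with probability at least $9/10$,*

$$
R(h)\le C\,\widehat R_n(h)+\frac{CvL^C}n\qquad\text{for all }h\in\mathcal H .
$$

*(b) Assume (P1), (P2) and $n\le c\,n_\star L^{-1/\alpha}$. There is a class of $2^v$ hypotheses such that every algorithm has $\mathbb ER(\widehat h)\ge0.49$ on some realizable problem with this class.*

*Proof of (a).* We turn rare events into events of constant probability and apply Proposition 3.4 to those.

Put $\vartheta=1/(2KL)$ and choose $u$ with $\tau(u)=\vartheta$, so that $u=CL^{1/\gamma}$. Write $X=W+V$ with independent summands whose spectral densities are

$$
F\wedge u-\vartheta I\qquad\text{and}\qquad(F-u)_++\vartheta I .
$$

The sequence $W$ satisfies the hypothesis of Lemma 3.2. The sequence $V$ satisfies (P1) with constant $2KL$, and $\operatorname{Cov}V_0\preceq2\vartheta I$.

Let $\mathcal F$ be the loss class and put $\tilde f(y)=\mathbb Ef(y+W_0,\eta_0)$. Then $P_n^Vf=n^{-1}\sum_t\tilde f(V_t)$.

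Attach to each time $t$ auxiliary independent copies $(W_{t,i},\eta_{t,i})_{i\le n}$ of $(W_0,\eta_0)$. Regard $V$ as a driver and these copies as its noise. Consider the functions

$$
\max_{i\le N}f(V_t+W_{t,i},\eta_{t,i}),\qquad f\in\mathcal F,\quad N\le n .
$$

They have at most $n(sn+1)^v$ traces on $s$ points. Since $v\le n$, their VC dimension is at most $CvL$. This counting argument is familiar from multiple-instance learning (Sabato and Tishby, 2012).

Their conditional expectations given $V$ are $\psi_{f,N}(V_t)$, where $\psi_{f,N}=1-(1-\tilde f)^N$. Apply Proposition 3.4, whose constant is now polynomial in $L$, and then Jensen's inequality. Since $k^{1/\alpha}\le n_\star\le n$, we obtain

$$
\mathbb E\sup_{f,N}\Bigl|\frac1n\sum_t\psi_{f,N}(V_t)-\mathbb E\psi_{f,N}(V_0)\Bigr|\le C'L^{C'}\Bigl(\frac{n_\star}n\Bigr)^{\alpha/2}. \tag{5.1}
$$

If the constant in the theorem is large enough, this supremum is at most $1/18$ with probability at least $19/20$.

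Let $p=Pf\ge1/n$ and $N=\lceil1/p\rceil$. By (2.2) and (2.3),

$$
\mathbb E\tilde f(V_0)^2\le p^{2/(1+2\vartheta)}\le n^{4\vartheta}p^2\le e^2p^2 .
$$

The count $S=\sum_{i\le N}f(V_0+W_{0,i},\eta_{0,i})$ thus satisfies $\mathbb ES=Np\ge1$ and $\mathbb ES^2\le Np+e^2(Np)^2$. Consequently,

$$
\mathbb E\psi_{f,N}(V_0)=\mathbb P\{S>0\}\ge\frac{(\mathbb ES)^2}{\mathbb ES^2}\ge\frac19 .
$$

Since $\psi_{f,N}\le N\tilde f$ and $N\le2/p$, on the preceding event we have

$$
P_n^Vf\ge Pf/36\qquad\text{whenever }Pf\ge1/n .
$$

Finally, Lemma 3.2 and Markov's inequality show that, with probability at least $19/20$,

$$
P_n^Vf\le\Lambda P_nf+CuvL/n\qquad\text{for all }f .
$$

The last two displays prove (a). ∎

*Proof of (b).* We first recall the independent-sample construction of Ehrenfeucht et al. (1989). Let the feature depend only on $\eta_t$. It is uniform on $v$ points with total probability $q$, and otherwise equals one further point with a known label. Label the $v$ points at random. An unseen point is misclassified with probability $1/2$, so the expected error on these points is at least

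$$
\frac q2\Bigl(1-\frac{nq}v\Bigr). \tag{5.2}
$$

If $k<C_1L$ and $c$ is small, the hypothesis of (b) forces $n\le v/100$. Then (5.2) with $q=1$ proves the claim.

Now let $k\ge C_1L$, and let $j=\lceil n/\ell\rceil+1$ be the number of blocks including the test point. For $c\le c_1$,

$$
jk_1\le\frac{nk}{8\ell}+\frac v4\le\frac v2 .
$$

For $\mathbf w\in\mathcal W^j$, define $s_{\mathbf w}(x)=\operatorname{sign}\langle w_b,x\rangle$, where $b$ is the first index maximizing $|\langle w_b,x\rangle|$. Each $s_{\mathbf w}$ is odd outside a null set. By Lemma 4.2, with probability at least $0.999$ some $s_{\mathbf w}$ equals $1$ at all of $X_1,\dots,X_n,X_*$. Call this event $\mathcal A$.

Let $N=2^v$. The feature space is $\{-1,1\}^N$, and $\mathcal H$ consists of the $N$ coordinate maps. Draw $\mathbf w^1,\dots,\mathbf w^N$ uniformly from $\mathcal W^j$ and $i_0$ uniformly from $\{1,\dots,N\}$, all independently. Let the labels $Y_t$ be independent random signs generated by the noise. Set

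$$
U_{t,i}=Y_t\,s_{\mathbf w^i}(X_t)\quad(i\ne i_0),\qquad U_{t,i_0}=Y_t .
$$

Every draw defines a realizable problem. We compare this *planted model* with the *null model*, in which the first formula is used for all $i$, including $i_0$.

In the null model, replace $(X_*,Y_*)$ by $(-X_*,-Y_*)$. This preserves the joint law, the training sample and the test feature $U_*$, but reverses the test label. Hence every algorithm has error probability exactly $1/2$.

We bound the distance between the models by the usual second-moment method for planted signals (Ingster and Suslina, 2003). Condition on $X_1,\dots,X_n,X_*$ and on the labels. In the null model, the $N$ rows $(Y_tU_{t,i})_t\in\{-1,1\}^{n+1}$ are i.i.d. Let $p$ be the probability that a row is identically $1$. On $\mathcal A$ we have $p\ge2^{-jk_1}\ge2^{-v/2}$.

The planted model replaces a uniformly chosen row by the row of ones. Its likelihood ratio is therefore

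$$
\frac1{Np}\,\#\{i:\text{row }i\text{ is identically }1\}.
$$

This ratio has variance at most $1/(Np)\le2^{-v/2}$ under the null model. So the total variation distance between the two laws of the training and test data is at most $10^{-3}+2^{-v/4}$. Since $v\ge C_1$, this is below $0.01$ when $C_1$ is large.

The error probability in the planted model is thus at least $0.49$. The same bound then holds for some fixed draw of $(i_0,\mathbf w^1,\dots,\mathbf w^N)$. ∎

Let $N(\varepsilon)$ be the least integer with the following property. For every $n\ge N(\varepsilon)$ and every class satisfying (L1), some algorithm has $\mathbb P\{R(\widehat h)\le\varepsilon\}\ge9/10$ on all realizable problems with that class.

**Corollary 5.2 (Realizable sample complexity).** *Assume (P1) and (P2), and let $0<\varepsilon\le1/8$. Up to a factor $C\log^C(v/\varepsilon)$ in either direction,*

$$
N(\varepsilon)=\frac v\varepsilon+v\min(v,d)^{1/\alpha-1}.
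$$

*Every unweighted empirical risk minimizer attains the upper bound.*

*Proof.* Theorem 5.1(a) gives the upper bound. A successful algorithm has $\mathbb ER(\widehat h)\le\varepsilon+0.1<0.49$, so Theorem 5.1(b) gives the second term of the lower bound.

For the first term, use (5.2) with $q=8\varepsilon$ and $n\le v/(80\varepsilon)$. The error on the $v$ points is at most $8\varepsilon$ and has mean at least $3.6\varepsilon$. It therefore exceeds $\varepsilon$ with probability greater than $1/10$. ∎

## 6. Agnostic rates, excess risk, and weighting

Define

$$
\varepsilon_n:=\min\Bigl\{1,\ \sqrt{\frac vn}+\sqrt{\frac k{n^\alpha}}\Bigr\},\qquad
r_n:=\min\Bigl\{1,\ \varepsilon_n+\frac{n_\star}n\Bigr\}.
$$

**Theorem 6.1 (Worst-case rate of weighted ERM).** *The following holds for all $n,v,d\ge1$.*

*(a) Under (P1), on every problem, every minimizer $\widehat h$ of $\widehat R_n$ satisfies*

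$$
\mathbb E\mathscr R(\widehat h)\le C\min\bigl\{L^Cr_n,\ \varepsilon_n+\sqrt{n_\star/n}\bigr\}.
$$

*(b) Under (P1) and (P2), there is a class satisfying (L1) on which every algorithm has $\mathbb E\mathscr R(\widehat h)\ge c\,\varepsilon_n$ for some problem.*

*(c) Under (P1) and (P2), for every deterministic weight vector $a$ there is a problem on which every minimizer $\widehat h$ of $\widehat R_n^a$ satisfies*

$$
\mathbb E\mathscr R(\widehat h)\ge c\,L^{-1/\alpha}r_n .
$$

*Proof.* (a) The excess risk is at most $2\sup_h|\widehat R_n(h)-R(h)|$. Apply Propositions 3.4 and 3.5.

(b) Data that depend only on $\eta_t$ are i.i.d. For the class of all labelings of $v$ points, the classical lower bound is $c\min(1,\sqrt{v/n})$ (Anthony and Bartlett, 1999, Theorem 5.2).

For the other term we use the difficulty of estimating a long-memory mean, which goes back to Adenstedt (1974). Restrict $X_t$ to its first $k$ coordinates. Lemma 4.1 with $\ell=n$ gives $X_t=\sigma G+X'_t$ with $\sigma^2=c_0n^{-\alpha}$. For a small constant $c_2\le1$, draw

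$$
\theta\sim N(0,s^2I_k),\qquad s=c_2\min(\sigma,k^{-1/2}).
$$

Let $Y_t$ be independent random signs and put $U_t=Y_t(X_t+\theta)$. Let $\mathcal H$ consist of the homogeneous halfspaces in $\mathbb R^k$ with rational normals. It has VC dimension $k\le v$.

Write $\overline\Phi_{\rm N}$ for the standard normal tail. Then $\inf_{\mathcal H}R=\overline\Phi_{\rm N}(|\theta|)$. Since $s\sqrt k\le1$, there is a universal $c_3>0$ such that

$$
\mathbb E\inf_{\mathcal H}R\le\tfrac12-c_3s\sqrt k .
$$

The training sample is a function of $\theta+\sigma G$ and of variables independent of $(\theta,G)$. Given all of these, $\theta$ is isotropic Gaussian with mean

$$
\mu=\frac{s^2}{s^2+\sigma^2}(\theta+\sigma G).
$$

A test feature with label $\pm1$ is then isotropic Gaussian with mean $\pm\mu$ and variance at least one. So any classifier errs with conditional probability at least $\overline\Phi_{\rm N}(|\mu|)\ge\frac12-|\mu|$.

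Since $\mathbb E|\mu|\le s^2\sqrt k/\sigma\le c_2s\sqrt k$, the average excess risk is at least $(c_3-c_2)s\sqrt k$. For $c_2\le c_3/2$ this is at least $c\min(1,\sqrt{k/n^\alpha})$. Choosing the harder of the two classes proves (b).

(c) If $k<C_1L$, then $n_\star/n\le CL^{1/\alpha}v/n$, and the claim follows from (b). Otherwise, it suffices by (b) to prove a lower bound of order $\min(1,n_\star L^{-1/\alpha}/n)$.

With the notation of Section 4.2, put

$$
j=\min\{\lfloor v/k\rfloor,\lceil n/\ell\rceil\},\qquad \varepsilon=\frac j{8\lceil n/\ell\rceil}\ge c\min\Bigl\{1,\frac{n_\star}{nL^{1/\alpha}}\Bigr\}.
$$

Let $B$ be the union of the $j$ blocks of largest total weight. Then $\sum_{t\in B}a_t\ge8\varepsilon$.

Take $\eta_t$ uniform on $[0,1]$, $U_t=(X_t,\eta_t)$ and $Y_t=1$. The class consists of $h_0$ and of $h_{\mathbf w}$, $\mathbf w\in\mathcal W^j$, whose error sets are respectively

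$$
\{\eta<\tfrac12\}\qquad\text{and}\qquad\{\eta<\tfrac12+\varepsilon,\ \max_b\langle w_b,x\rangle\le T\}.
$$

It has at most $2^{v/8}+1\le2^v$ elements. We have $R(h_0)=\frac12$. Since $j\le8n\varepsilon$, we also have

$$
R(h_{\mathbf w})\ge\tfrac12+\varepsilon-je^{-T^2/2}\ge\tfrac12+\tfrac\varepsilon2 .
$$

By Lemma 4.2, with probability at least $0.999$ some $h_{\mathbf w}$ makes no error on $B$. For this hypothesis,

$$
\widehat R_n^a(h_{\mathbf w})-\widehat R_n^a(h_0)\le\sum_{t\le n}a_t\mathbf 1\{\tfrac12\le\eta_t<\tfrac12+\varepsilon\}-\sum_{t\in B}a_t\mathbf 1\{\eta_t<\tfrac12\}.
$$

The first sum is below $4\varepsilon$ with probability at least $3/4$, by Markov's inequality. The second is at least $4\varepsilon$ with probability at least $1/2$, by symmetry. So with probability at least $0.24$, the hypothesis $h_0$ is not a minimizer. Hence $\mathbb E\mathscr R(\widehat h)\ge0.12\,\varepsilon$. ∎

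**Corollary 6.2 (Minimax optimality of ERM).** *Assume (P1) and (P2). Consider the minimax excess risk over all algorithms, for the worst class satisfying (L1). If $d$ is bounded or $d\ge v$, it is of order $\varepsilon_n$. For arbitrary $d$ and $n\ge vk^{2/\alpha-2}$, it equals $\varepsilon_n$ up to a factor $CL^C$. Unweighted ERM attains these rates.*

*Proof.* Apply Theorem 6.1(a) and (b). If $d$ is bounded, then $n_\star=O(v)$. If $d\ge v$ and $v\le n^\alpha$, then $n_\star/n=(v/n^\alpha)^{1/\alpha}\le v/n^\alpha$. If $d\ge v$ and $v>n^\alpha$, then $\varepsilon_n=1$. If $n\ge vk^{2/\alpha-2}$, then $n_\star/n\le\sqrt{v/n}$. ∎

## 7. Examples

### 7.1. A scalar driver

For $d=1$, the minimax excess risk is of order $\sqrt{v/n}+n^{-\alpha/2}$, truncated at one. The memory term does not grow with the model. This is a finite-sample counterpart of the one-dimensional geometry in Moldavskaya (2026b), valid without smoothness or identifiability. Her faster excess-risk rates use curvature, which is not assumed here.

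Once $v\ge n^{1-\alpha}$, memory has no effect on the order of the rate. In the realizable case it costs at most logarithmic factors, for every $v$.

### 7.2. A high-dimensional driver

For $d\ge v$, the agnostic rate is $\sqrt{v/n^\alpha}$, as an effective sample size $n^\alpha$ would predict. The same heuristic predicts a realizable sample complexity of $(v/\varepsilon)^{1/\alpha}$. The correct value, up to logarithms, is $v/\varepsilon+v^{1/\alpha}$.

### 7.3. A large model on a smaller driver

Take $\alpha=1/2$ and $v=d^4$, and ignore logarithms. Independent data allow learning from $n=d^4$ on, while the effective sample size suggests $n=d^8$. The actual threshold is $n_\star=d^5$. Across it, the worst-case realizable error falls from $0.49$ to $1/d$.

At $n=d^{11/2}$, the three agnostic terms are $d^{-3/4}$, $d^{-7/8}$ and $d^{-1/2}$. The memorization term dominates by a polynomial factor.

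| Latent dimension | Realizable sample complexity | Excess risk of ERM |
|---|---|---|
| $d$ bounded | $v/\varepsilon$ | $\sqrt{v/n}+n^{-\alpha/2}$ |
| $d\le v$ | $v/\varepsilon+vd^{1/\alpha-1}$ | $\sqrt{v/n}+\sqrt{d/n^\alpha}+vd^{1/\alpha-1}/n$ |
| $d\ge v$ | $v/\varepsilon+v^{1/\alpha}$ | $\sqrt{v/n^\alpha}$ |

*Table 1. Worst-case rates under (P1) and (P2), up to logarithmic factors. Excess risks are truncated at one.*

## 8. Discussion

Long memory affects learning in two ways. It displaces the whole sample in latent space, which costs $\sqrt{k/n^\alpha}$. It also gives each block of about $k^{1/\alpha}$ observations a direction of its own, which a large model can use to memorize the block. The second effect is negligible when $v$ and $d$ are fixed and $n\to\infty$, but it determines the sample size at which learning becomes possible.

The rates are worst-case statements over classes of a given VC dimension, and a particular class may be easier. The risk is evaluated under the stationary law, as in Moldavskaya (2026b). Forecasting the next observation is a different problem. We have treated spectral densities comparable to a pure power, and the powers of $\log n$ in the upper and lower bounds do not match.

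One polynomial gap remains. For $n_\star\ll n\ll vk^{2/\alpha-2}$, the agnostic minimax risk over all algorithms lies between $\varepsilon_n$ and $r_n$, up to logarithms. Theorem 6.1(c) shows that deterministic weights cannot improve on $r_n$. A rule that discards unusual time blocks separately for each hypothesis might do so, but we have not proved this. By Theorem 5.1(b), no such rule can move the threshold $n_\star$.
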